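\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\LL}{\mathbb L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cK}{\mathcal K}
\newcommand{\bA}{\mathbf A}
\newcommand{\bPhi}{\mathbf\Phi}
\newcommand{\sD}{\mathsf D}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dimA}{\dim_{\mathrm A}}
\newcommand{\dimH}{\dim_{\mathrm H}}

\begin{document}

\title{The dimension of the solution set of fully coupled\\ mean-field FBSDEs with jumps}
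\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}

Li and Min proved that a fully coupled mean-field forward-backward stochastic differential equation with jumps is uniquely solvable when its monotonicity constants dominate its pairwise interaction. We ask how large the solution set can be without this domination. The L\'evy measure is finite, and the coefficients are Lipschitz, monotone in the unknowns and strongly monotone in the states, the independent copy being frozen.

Suppose that only the terminal function interacts, and let $\kappa$ be the ratio of its interaction constant to its monotonicity constant. Then the largest possible Hausdorff dimension of the solution set is $(1+o(1))n\kappa^2$ as $\kappa\to\infty$, where the state dimension $n$ and a bound on the condition number of the terminal function are fixed. If the drifts interact too, with Lipschitz constant $L$, the sharp order for large $L$ and large horizon $T$ is $nTL^2$, the other constants being fixed. If the noise coefficients interact as well, the dimension is $O(L^2\log^2L)$ provided their Lipschitz constant in the copy of the martingale integrands is at most the corresponding monotonicity constant. Otherwise it can be infinite. No bounds of this kind hold for general Wasserstein-Lipschitz dependence on the law.

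\medskip
\noindent\textbf{AMS Subject classification:} 60H10; 60G15; 28A80; 49N80

\noindent\textbf{Keywords:} Mean-field forward-backward stochastic differential equation with jumps; monotonicity conditions; non-uniqueness; Hausdorff dimension; Gaussian comparison; mean field game.

\section{Introduction}

Lipschitz coefficients do not suffice for the well-posedness of a fully coupled forward-backward stochastic differential equation (FBSDE, for short). Antonelli \cite{A} added a smallness condition, Ma, Protter and Yong \cite{MPY} a non-degenerate diffusion, and Peng and Wu \cite{PW} a monotonicity condition. After Buckdahn, Li and Peng \cite{BLP} developed mean-field backward equations, the monotonicity method was carried over to the mean-field case; see Bensoussan, Yam and Zhang \cite{BYZ}. Li and Min \cite{LM} treated the following equation with jumps:
\begin{equation}\label{eq}
\left\{
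\begin{aligned}
dx(t)={}&\int_EE'[b(t,\theta(t,e),\theta(t,e)')]\lambda(de)dt+\int_EE'[\sigma(t,\theta(t,e),\theta(t,e)')]\lambda(de)dB_t\\
&+\int_EE'[h(t,\theta(t-,e),\theta(t-,e)',e)]\wt\mu(dt,de),\\
-dy(t)={}&\int_EE'[f(t,\theta(t,e),\theta(t,e)')]\lambda(de)dt-z(t)dB_t-\int_Ek(t,e)\wt\mu(dt,de),\\
x(0)={}&a,\qquad y(T)=E'[\Phi(x(T),x(T)')].
\end{aligned}
\right.
\end{equation}
Here $\theta(t,e)=(x(t),y(t),z(t),k(t,e))$, and in $\theta(t-,e)$ the processes $x,y$ are replaced by their left limits. A prime marks an independent copy, and $E'$ integrates over that copy. Let $L_A$ and $L_\Phi$ be the Lipschitz constants of $A=(-f,b,\sigma,h)$ and of $\Phi$ in the primed variable. Theorem 3.1 of \cite{LM} gives a unique solution when the monotonicity constants dominate $L_A$ and $L_\Phi$. In particular it requires $L_\Phi<\mu_1$, where $\mu_1$ is the monotonicity constant of $\Phi$. Feng and Garry \cite{FG} recently extended well-posedness to infinite jump activity and to Wasserstein-Lipschitz dependence on the law of the whole solution. They assume that the system, interaction included, is monotone in expectation.

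On the other hand, a strong interaction can destroy uniqueness. Carmona and Delarue \cite{CD} found a mean-field FBSDE with an interval of solutions, and Bardi and Fischer \cite{BF} found mean field games with several equilibria or an interval of them. So the conclusion of \cite{LM} cannot extend to large $L_A,L_\Phi$ as it stands. The question is what replaces it. We know of no earlier estimate for the dimension of the set $\cS$ of solutions of \eqref{eq} in this range.

We keep the Lipschitz and monotonicity assumptions, stated as (H2.1) and (H2.2) below, and let $L_A$ and $L_\Phi$ be arbitrary. Let $n$ be the dimension of $x$ and $d$ that of $B$. Our results are as follows.
\begin{enumerate}
\item Suppose that $L_A=0$. Fix $n$ and $\varrho>1$. Over all equations in which $\Phi$ is $\varrho\mu_1$-Lipschitz in its first variable and $L_\Phi\le\kappa\mu_1$,
\begin{equation}\label{law}
\sup\dimH\cS=(1+o(1))\,n\kappa^2\qquad(\kappa\to\infty).
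\end{equation}
Smooth deterministic coefficients with a random initial value achieve this (see Theorems \ref{T4} and \ref{T5}).
\item If $\sigma$ and $h$ do not involve the copy, then $\dimH\cS\le Cn(L_\Phi^2+(d+3)TL_A^2)$, with $C$ independent of $n,d,T,L_A,L_\Phi$. The order $nTL_A^2$ is attained for large $L_A$ and $T\ge3\pi/4$ (see Theorems \ref{T3} and \ref{T5}).
\item If $\sigma$ and $h$ involve the copy, the bound stays quadratic up to a factor $\log^2(2+L_A)$, provided their Lipschitz constant in $(z',k')$ is at most the monotonicity constant in $(z,k)$. Any excess allows $\dimH\cS=\infty$ (see Theorem \ref{T3} and Example \ref{Ex3}).
\item The pairwise form $E'[\cdot]$ used in \cite{LM} is essential. For a terminal function that is only Wasserstein-Lipschitz in the law, $\dimH\cS$ can be arbitrarily large with all constants fixed (see Example \ref{Ex5}).
\end{enumerate}
The upper bounds hold even for the Assouad dimension, and they use no differentiability. They do not assert that a solution exists.

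For a linear equation the exponent $2$ is easy to explain. A bounded kernel defines a Hilbert--Schmidt operator, and the multiplicity of the eigenvalue $1$ is at most the squared Hilbert--Schmidt norm. For differentiable maps, finite dimensionality through linearization goes back to Mallet-Paret \cite{MP}. With Lipschitz coefficients we cannot linearize along $\cS$. Instead we use a Gaussian comparison for nonlinear integral operators (Lemma \ref{L2}), and we iterate a covering of balls by smaller balls, as in the theory of attractors \cite{EMZ}. The constant $1$ in \eqref{law} relies on two further ideas from elsewhere: Maurey's sampling method \cite{Pi}, and Zadik's comparison of maximum likelihood and Bayes estimation \cite{Z} (see also \cite{PZ}). The extremal kernels combine Paley's matrices with the affine-plane construction of unbiased bases of Wocjan and Beth \cite{WB}. K\"onig \cite{K} used related configurations for projection constants.

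Section 2 contains the assumptions and the Gaussian lemma. Section 3 proves the general upper bounds, and Section 4 the sharp one. Section 5 gives the lower bounds, and Section 6 an application to mean field games. An information-theoretic lemma needed in Section 4 is proved in the Appendix.

\section{Preliminaries}

We work on the Wiener--Poisson space $(\Omega,\mathcal F,\mathbb F,P)$ of \cite{LM}. It carries a $d$-dimensional Brownian motion $B$ and an independent compensated Poisson measure $\wt\mu$ with intensity $dt\,\lambda(de)$. The space $L^2(\Omega)$ is separable, and $\mathcal F_0$ is atomless. We assume $0<C_0:=\lambda(E)<\infty$.

We split $\theta=(u,v)\in\R^{n(d+3)}$ into the states $u=(x,y)\in\R^{2n}$ and the integrands $v=(z,k)\in\R^{n\times d}\times\R^n$. Accordingly $A=(A^u,A^v)$, with $A^u=(-f,b)$ and $A^v=(\sigma,h)$. A tilde marks the argument that receives the copy. As in \cite{LM}, the coefficients may depend on $(\omega',\omega)\in\Omega\times\Omega$. With $\mathcal P$ the predictable $\sigma$-field, we assume the following.

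\medskip
\noindent\textbf{(H2.1)} (i) The initial value $a$ is in $L^2(\mathcal F_0;\R^n)$. For fixed arguments, $A$ is $\mathcal F\otimes\mathcal P\otimes\mathcal B(E)$-measurable, $\Phi$ is $\mathcal F\otimes\mathcal F_T$-measurable, and both are square integrable.

(ii) $A$ is $\Lambda_A$-Lipschitz in $\theta$ and $L_A$-Lipschitz in $\wt\theta$, and $A^v$ is $\ell$-Lipschitz in $\wt v$.

(iii) $\Phi$ is $\Lambda_\Phi$-Lipschitz in $x$ and $L_\Phi$-Lipschitz in $\wt x$.

\medskip
\noindent\textbf{(H2.2)} There are $\beta,\mu_1>0$ and $\beta_0\ge0$ such that
\begin{align*}
\int_E\langle A(t,\theta,\wt\theta,e)-A(t,\bar\theta,\wt\theta,e),\theta-\bar\theta\rangle\lambda(de)&\le-\int_E\big(\beta|u-\bar u|^2+\beta_0|v-\bar v|^2\big)\lambda(de),\\
\langle\Phi(x,\wt x)-\Phi(\bar x,\wt x),x-\bar x\rangle&\ge\mu_1|x-\bar x|^2,
\end{align*}
for all $\theta,\bar\theta,\wt\theta$ in $L^2(\lambda)$ whose components $x,y,z$ do not depend on $e$.

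\begin{remark}
These are the inequalities in (H3.2) of \cite{LM} with coupling matrix $G=I$, $\beta=\min(\beta_1,\beta_2)/C_0$ and $\beta_0=\min(\beta_2/C_0,\beta_3)$. We have removed the requirements $L_A\le\min(\beta,\beta_0)$ and $L_\Phi<\mu_1$. If $\beta_1,\beta_2>0$, then $G$ must be square and invertible. Replacing $(y,z,k)$ by $G^T(y,z,k)$ then gives $G=I$, with modified constants.
\end{remark}

Let $\LL=L^2(dt\otimes\lambda\otimes P)$ over $[0,T]\times E\times\Omega$. The symbol $\|\cdot\|$ denotes the norm of $\LL$ for processes, that of $L^2(\Omega)$ for random variables, and the Hilbert sum of these for tuples. A solution of \eqref{eq} is a process $\theta\in\LL$ that satisfies the equation, with $u$ adapted and c\`adl\`ag and $v$ predictable. We identify it with $(\theta,\xi)$, where $\xi=x(T)$. Thus $\cS$ carries a norm equivalent to the one in \cite[Theorem 4.1]{LM}. We write
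\[
\bA(\theta_1,\theta_2)(t,e)=E'[A(t,\theta_1(t,e),\theta_2(t,e)',e)],\qquad\bPhi(\xi_1,\xi_2)=E'[\Phi(\xi_1,\xi_2')],
\]
and likewise for the components of $A$. These maps inherit the Lipschitz and monotonicity constants of $A$ and $\Phi$.

We use It\^o's formula in the following form. Let $X(0)=0$, $Y(0)\in L^2$, and
\begin{equation}\label{XY}
\begin{aligned}
dX&=\int_E\alpha_2\,\lambda(de)dt+\int_E\varsigma_1\,\lambda(de)dB_t+\int_E\varsigma_2\,\wt\mu(dt,de),\\
dY&=\int_E\alpha_1\,\lambda(de)dt+z\,dB_t+\int_Ek\,\wt\mu(dt,de),
\end{aligned}
\end{equation}
with $\alpha=(\alpha_1,\alpha_2)$, $\varsigma=(\varsigma_1,\varsigma_2)$ and $v=(z,k)$ in $\LL$. Then $U=(X,Y)$ satisfies
\begin{equation}\label{ito}
\langle X(T),Y(T)\rangle=\langle U,\alpha\rangle+\langle v,\varsigma\rangle,\qquad
\|v\|^2\le(1+C_0)\big(\|Y(T)\|^2+2\|U\|\|\alpha\|\big).
\end{equation}

Let $S$ be a subset of a Hilbert space. Its Assouad dimension $\dimA S$ is the infimum of the $D\ge0$ with the following property: for some $C$ and all $0<r<R$, every $r$-separated subset of $S$ lying in a ball of radius $R$ has at most $C(R/r)^D$ points. It is a bi-Lipschitz invariant, and it is at least the Hausdorff dimension $\dimH S$; see \cite{F}.

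Call a ball \emph{admissible} if its center lies in $\conv S$. Suppose that $\vartheta<1$ and that, for every $R$, each finite subset of $S$ in an admissible ball of radius $R$ can be covered by at most $M$ admissible balls of radius $\vartheta R$. Iterating until the radius is below $r/2$ gives
\begin{equation}\label{cover}
\dimA S\le\frac{\log M}{\log(1/\vartheta)}.
\end{equation}

We write $\EE$ for expectation over auxiliary randomness. Two classical facts about finite Gaussian families are needed.

\smallskip
\noindent(G1) \emph{Sudakov--Fernique inequality} \cite[Theorem 2.2.3]{AT}. If $\EE G_i=\EE G_i^*$ and $\EE(G_i-G_j)^2\le\EE(G_i^*-G_j^*)^2$ for all $i,j$, then $\EE\max G_i\le\EE\max G_i^*$.

\noindent(G2) \emph{Sudakov minoration} \cite[Theorem 3.18]{LT}. If $G_1,\dots,G_M$ are centered and $\EE(G_i-G_j)^2\ge\eta^2$ for $i\ne j$, then $\eta\sqrt{\log M}$ is at most an absolute constant times $\EE\max G_i$.

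\smallskip
In an expression $\langle g,\cdot\rangle$ involving finitely many vectors, $g$ is a standard Gaussian vector in their span.

\begin{lemma}\label{L2}
Let $(Q,\rho)$ be a finite measure space, $H$ a separable Hilbert space and $\Sigma$ a $D\times D$ matrix. Let $\gamma:Q\times\R^D\to H$ be measurable, with $\gamma(\cdot,0)$ integrable and $\|\gamma(q,w)-\gamma(q,\bar w)\|\le|\Sigma(w-\bar w)|$. Put
\[
\cU(w)=\int_Q\gamma(q,w(q))\rho(dq),\qquad\delta=\rho(Q)\|\Sigma\|_{\mathrm{HS}}^2,
\]
and let $W$ be a nonempty finite subset of $L^2(\rho;\R^D)$.

{\rm(i)} For every $t>0$, $\ \EE\max_{w\in W}\big\{\langle g,\cU(w)\rangle-\frac t2\|w\|^2\big\}\le\delta/(2t)$.

{\rm(ii)} If $W$ lies in a ball of radius $R$ and $\eta>0$, then $W$ splits into at most $\exp(c\delta R^2/\eta^2)$ classes whose images under $\cU$ have diameter at most $\eta$. Here $c$ is an absolute constant.
\end{lemma}

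\begin{proof}
Let $g_0$ be standard Gaussian in $\R^D$. Move the maximum inside the integral and apply (G1) for each $q$. The left side of (i) is then at most
\begin{align*}
&\int_Q\EE\max_{w\in W}\Big\{\langle g,\gamma(q,w(q))\rangle-\frac t2|w(q)|^2\Big\}\rho(dq)\\
&\qquad\le\int_Q\EE\max_{w\in W}\Big\{\langle g_0,\Sigma w(q)\rangle-\frac t2|w(q)|^2\Big\}\rho(dq)\le\rho(Q)\frac{\EE|\Sigma^Tg_0|^2}{2t}=\frac\delta{2t}.
\end{align*}
For (ii), a translation of the second argument of $\gamma$ lets us center the ball at $0$. Optimizing $t$ in (i) gives $\EE\max_W\langle g,\cU(w)\rangle\le R\sqrt\delta$. Now apply (G2) to a maximal $\eta/2$-separated subset of $\cU(W)$.
\end{proof}

\section{Mean-field FBSDE with jumps: Dimension of the solution set}

\begin{theorem}\label{T3}
Assume (H2.1) and (H2.2).

{\rm(i)} If $\sigma$ and $h$ do not depend on $\wt\theta$, then
\begin{equation}\label{b1}
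\dimA\cS\le Cn\big(L_\Phi^2+(d+3)TL_A^2\big),
\end{equation}
where $C$ depends only on $\beta,\mu_1,\Lambda_A,\Lambda_\Phi,C_0$.

{\rm(ii)} If $\ell\le\beta_0$, then
\begin{equation}\label{b2}
\dimA\cS\le C\big(L_\Phi^2+L_A^2\log^2(2+L_A)\big),
\end{equation}
where $C$ depends only on the same five constants and on $n,d,T$.
\end{theorem}

In case (i) we take $\ell=0$, so $\ell\le\beta_0\le\Lambda_A$ in both cases. In this section we represent a solution by
\[
s=(\theta,\xi,\varsigma),\qquad\varsigma=\bA^v(\theta,\theta),
\]
which is a bi-Lipschitz change of the metric on $\cS$. Fix a center $m=(\theta^m,\xi^m,\varsigma^m)\in\conv\cS$. With $\tau_r(t)=1_{\{t\ge r\}}\exp(r-t)$, we attach to each solution the adapted process
\[
p(t)=(p_1,p_2)(t)=\int_0^T\!\!\int_E\tau_r(t)\,(\mathbf b,-\mathbf f)(\theta^m,\theta)(r,e)\,\lambda(de)dr
\]
and the vector $\Gamma=(\Gamma_1,\Gamma_2,\Gamma_3)$, where
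\[
\Gamma_1=\bPhi(\xi^m,\xi),\qquad\Gamma_2=(p,p(T)),\qquad\Gamma_3=\bA^v\big(\theta^m,(u,v^m)\big).
\]
Thus $\Gamma$ records the action of the solution on the center. The first lemma says that solutions with nearly equal $\Gamma$ cannot surround the center. The second says that $\Gamma$ takes few essentially different values.

Let $\pi$ be a finitely supported probability on $\cS$. For Hilbert-valued functions $\phi,\psi$ of $s$ put
\[
\bar\phi=\sum_s\pi_s\phi(s),\qquad\Cov(\phi,\psi)=\sum_s\pi_s\langle\phi(s)-\bar\phi,\psi(s)\rangle,\qquad[\phi]=\Cov(\phi,\phi)^{1/2}.
\]
Note that $[\phi]^2\le\sum_s\pi_s\|\phi(s)\|^2$, and that $2\Cov(\phi,\psi)$ is the $\pi\otimes\pi$-average of $\langle\phi(s_1)-\phi(s_2),\psi(s_1)-\psi(s_2)\rangle$.

\begin{lemma}\label{L31}
Under the assumptions of Theorem \ref{T3} there is $C_1\ge1$, depending only on $\beta,\mu_1,\Lambda_A,\Lambda_\Phi,C_0$, such that for all $m$ and $\pi$,
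\[
[s]^2\le C_1\big(\|\bar s-m\|^2+[\Gamma]^2\big).
\]
\end{lemma}

\begin{proof}
Constants $C$ in this proof depend only on the five listed quantities. Put $\Delta=\|\bar s-m\|+[\Gamma]$ and $V=[\theta]+[\xi]+\Delta$, and write $\phi\simeq\psi$ if $[\phi-\psi]\le C\Delta$. Define
\begin{gather*}
D=\bA(\theta,\theta)-\bA(\bar\theta,\theta),\qquad D_1=\bA^v(\theta^m,(u,v))-\bA^v(\theta^m,(u,\bar v)),\\
D_2=\bPhi(\xi,\xi)-\bPhi(\bar\xi,\xi).
\end{gather*}
By (H2.1), $[D]\le\Lambda_A[\theta]$, $[D_1]\le\ell[v]$ and $[D_2]\le\Lambda_\Phi[\xi]$. By (H2.2) and the Cauchy--Schwarz inequality,
\begin{equation}\label{mono}
\Cov(\theta,D)\le-\beta[u]^2-\beta_0[v]^2,\qquad\Cov(v,D_1)\le\ell[v]^2,\qquad\Cov(\xi,D_2)\ge\mu_1[\xi]^2.
\end{equation}

The process $U=(X,Y)=u-p$ has $X(0)=a$ and satisfies \eqref{XY} with integrands $\varsigma$ and $v$ and with
\begin{equation}\label{alpha}
\alpha=\bA^u(\theta,\theta)-\bA^u(\theta^m,\theta)+(p_2,p_1)/C_0.
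\end{equation}
Replacing $\bar\theta$ by $\theta^m$ in the first argument of $\bA$ changes its value by at most $\Lambda_A\Delta$. Replacing $\bar\xi$ by $\xi^m$ in the first argument of $\bPhi$ costs at most $\Lambda_\Phi\Delta$. Replacing $\bar v$ by $v^m$ in the second argument of $\bA^v$ costs at most $\ell\Delta$. Since $\Gamma\simeq0$, it follows that
\[
U\simeq u,\qquad X(T)\simeq\xi,\qquad Y(T)\simeq D_2,\qquad\alpha\simeq D^u,\qquad\varsigma\simeq D^v+D_1.
\]
All these functions have seminorm $[\cdot]$ at most $CV$.

Apply the identity in \eqref{ito} to the difference of two solutions and average over $\pi\otimes\pi$. This gives $\Cov(X(T),Y(T))=\Cov(U,\alpha)+\Cov(v,\varsigma)$, and hence
\[
\Cov(\xi,D_2)\le\Cov(\theta,D)+\Cov(v,D_1)+C\Delta V.
\]
By \eqref{mono} and $\ell\le\beta_0$, we get $[\xi]^2+[u]^2\le C\Delta V$. Averaging the inequality in \eqref{ito} in the same way, and using $\Delta\le V$, we find
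\[
[v]^2\le C\big([\xi]^2+\Delta^2+([u]+\Delta)V\big)\le C\Delta^{1/2}V^{3/2}.
\]
Thus $V^2\le C\Delta^{1/2}V^{3/2}$, so $V\le C\Delta$. As $[\varsigma]\le CV$, the lemma follows.
\end{proof}

\begin{lemma}\label{L32}
Under the assumptions of Theorem \ref{T3}, let $0<\eps\le1$ and let $F$ be a finite subset of $\cS$ within distance $R$ of $m$. Then $F$ splits into at most $M$ classes on each of which $\Gamma$ has diameter at most $4\eps R$. Here $\log M$ is the right side of \eqref{b1} or \eqref{b2}, respectively, with $C$ depending also on $\eps$.
\end{lemma}

\begin{proof}
\emph{Step 1: the terminal function and the drifts.} The map $\xi\mapsto\Gamma_1$ has the form in Lemma \ref{L2}, with $Q=\Omega$, $H=L^2(\Omega;\R^n)$ and $\gamma(\omega',w)=\Phi(\omega',\cdot,\xi^m(\cdot),w)$. For this map $\delta=nL_\Phi^2$.

The map $\theta\mapsto\Gamma_2$ also has this form, with $Q=[0,T]\times E\times\Omega$ and
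\[
\gamma((r,e,\omega'),w)=\big(\tau_r(\cdot)\,\mathsf c,\ \tau_r(T)\,\mathsf c\big),\qquad\mathsf c=(b,-f)(\omega',\cdot,r,\theta^m(r,e),w)\in L^2(\Omega).
\]
Since $\int_0^T\tau_r^2dt\le1$ and $\tau_r(T)\le1$, we may take $\delta=C_0(1+C_0)\,n(d+3)TL_A^2$.

By Lemma \ref{L2}(ii), a number of classes of the size claimed in case (i) makes the diameters of $\Gamma_1$ and $\Gamma_2$ at most $\eps R$. In case (i) $\Gamma_3$ is constant, and we are done. From now on $C$ may depend on $n,d,T,\eps$ as well.

\emph{Step 2: regularity in time.} Let $\Pi_j$ average a function of $t$ over each of $2^j$ equal subintervals of $[0,T]$, and let $\Pi_{-1}=0$. For any process $U$ of the form \eqref{XY}, compare $U$ with its values at the left endpoints. The It\^o isometry gives
\begin{equation}\label{time}
\|(I-\Pi_j)U\|\le C2^{-j/2}\big(\|\alpha\|+\|\varsigma\|+\|v\|\big),\qquad j\ge0.
\end{equation}
For the difference $u-u^0$ of the states of two solutions in $F$, the bracket is at most $C(1+L_A)R$. So we can choose an integer $J$ with $1\le J\le C\log(2+L_A)$ such that
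\begin{equation}\label{J}
L_A\|(I-\Pi_J)(u-u^0)\|\le\eps R\qquad\text{for all }s,s^0\in F.
\end{equation}
Let $\sD=\sum_{j=0}^J2^{j/2}(\Pi_j-\Pi_{j-1})$. Then
\begin{equation}\label{D}
\|\sD w\|^2\le\sum_{j=0}^J2^j\|(I-\Pi_{j-1})w\|^2.
\end{equation}
The function $\tau_r$ has total variation at most $2$, so $\int_0^T|(I-\Pi_j)\tau_r|^2dt\le4T2^{-j}$. Hence $\int_0^T|\sD\tau_r|^2dt\le CJ$. As in Step 1, Lemma \ref{L2} applies to $\theta\mapsto\sD p$, with $\delta\le CJL_A^2$. After splitting each class into at most $\exp(CL_A^2)$ parts, we may assume that $\sD p$ has diameter at most $\sqrt JR$ on each class.

Fix a class and a solution $s^0$ in it. For $s$ in this class let $U=u-p$, as in Lemma \ref{L31}. By \eqref{alpha} and Step 1, $\|\alpha-\alpha^0\|\le2\Lambda_AR+\eps R/C_0$. The differences $U-U^0$, $\varsigma-\varsigma^0$ and $v-v^0$ have norm at most $3R$. None of these bounds involves $L_A$. So \eqref{time} and \eqref{D} give $\|\sD(U-U^0)\|\le C\sqrt JR$. Therefore
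\[
w:=\sD(u-u^0)\qquad\text{satisfies}\qquad\|w\|\le C\sqrt JR.
\]

\emph{Step 3: the noise coefficients.} Regard $w$ as a random element of the Euclidean space of $\R^{2n}$-valued step functions with $2^J$ equal steps, normed by $L^2(dt\otimes\lambda)$. On this space $\sD$ is invertible, and $\sD^{-1}w=\Pi_J(u-u^0)$. The projection $\Pi_j-\Pi_{j-1}$ has rank at most $2n2^j$, so $\|\sD^{-1}\|_{\mathrm{HS}}^2\le2n(J+1)$. The map
\[
\cU(w)=\bA^v\big(\theta^m,(u^0+\sD^{-1}w,\,v^m)\big)
\]
has the form in Lemma \ref{L2}, with $Q=\Omega$, $H=\LL$ and $\Sigma=L_A\sD^{-1}$. A further splitting into at most $\exp(CL_A^2J^2)$ parts makes the diameter of $\cU(w)$ at most $\eps R$. By \eqref{J}, $\|\Gamma_3-\cU(w)\|\le\eps R$. So $\Gamma_3$ has diameter at most $3\eps R$ on each part, and $\Gamma$ has diameter at most $\sqrt{11}\,\eps R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $F\subset\cS$ be finite and within distance $R$ of $m\in\conv\cS$. Split $F$ by Lemma \ref{L32}, with $\eps^2=1/(32C_1)$. On one class, choose the probability $\pi$ that maximizes $[s]^2$. Moving $\pi$ towards the point mass at an element $s_1$ of the class changes $[s]^2$ at the rate $\|s_1-\bar s\|^2-[s]^2$. This rate cannot be positive, so the class lies in the admissible ball with center $\bar s$ and radius $[s]$.

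Moreover, $[s]^2+\|\bar s-m\|^2=\sum_s\pi_s\|s-m\|^2\le R^2$, and $[\Gamma]\le4\eps R$. Lemma \ref{L31} gives $[s]^2\le C_1(R^2-[s]^2)+R^2/2$. That is,
\[
[s]\le\vartheta R,\qquad\vartheta^2=\frac{C_1+1/2}{C_1+1}<1.
\]
Now \eqref{cover} yields both assertions.
\end{proof}

The condition $\ell\le\beta_0$ cannot be relaxed.

\begin{example}\label{Ex3}
Let $n=1$, $C_0=1$, $a=0$, $\beta_0\ge0$ and $\ell=\beta_0+\eps$ with any $\eps>0$. Take
\[
b=-\eps y,\qquad\sigma=-\beta_0z,\qquad h=-\beta_0k+\ell\wt k,\qquad f=\Phi=x/\eps.
\]
Then (H2.1) and (H2.2) hold. For any deterministic $k\in L^2(dt\otimes\lambda)$, solve $dx=-x\,dt+\eps\int_Ek\,\wt\mu(dt,de)$, and put $y=x/\eps$ and $z=0$. This is a solution of \eqref{eq}. So $\cS$ contains an infinite-dimensional linear space.
\end{example}

\section{The best constant for terminal interaction}

\begin{theorem}\label{T4}
Assume (H2.1) and (H2.2) with $L_A=0$, and let $L_\Phi\le\kappa\mu_1$ with $\kappa>0$.

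{\rm(i)} If $\Phi(x,\wt x)=\Phi_1(x)+\Phi_2(\wt x)$, where both terms may depend on $(\omega',\omega)$, then $\dimA\cS\le n\kappa^2$.

{\rm(ii)} For every $\Phi$ with $\Lambda_\Phi\le\varrho\mu_1$, we have $\dimA\cS\le(1+o(1))n\kappa^2$ as $\kappa\to\infty$. The term $o(1)$ depends only on $n$, $\varrho$ and $\kappa$.
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to terminal values.} Let a hat denote the difference of two solutions. Since $L_A=0$, \eqref{ito} and (H2.2) give
\[
\langle\bPhi(\xi_1,\xi_1)-\bPhi(\xi_2,\xi_2),\wh\xi\,\rangle\le-\beta\|\wh u\|^2,\qquad\|\wh v\|^2\le C\big(\|\wh\xi\|^2+\|\wh u\|\|\wh\theta\|\big),
\]
with $C$ depending on the equation. Hence $\|\wh\theta\|\le C\|\wh\xi\|$. So $\cS$ is bi-Lipschitz equivalent to the set $\cS_T$ of its terminal values $\xi$. Subtracting $\langle\bPhi(\xi_1,\xi_2)-\bPhi(\xi_2,\xi_2),\wh\xi\,\rangle\ge\mu_1\|\wh\xi\|^2$ from the first inequality, we also get
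\begin{equation}\label{pair}
\mu_1\|\xi_1-\xi_2\|\le\|\bPhi(\xi_1,\xi_1)-\bPhi(\xi_1,\xi_2)\|,\qquad\xi_1,\xi_2\in\cS_T.
\end{equation}
From here on we use only \eqref{pair} and the Lipschitz bounds on $\Phi$.

Fix $r,\eps\in(0,1)$. Let $F\subset\cS_T$ be finite, $rR$-separated, and within distance $R$ of some $m\in L^2(\Omega;\R^n)$. Replace $\xi$ by $\xi/R$ and $\Phi$ by $\Phi(R\,\cdot,R\,\cdot)/(\mu_1R)$. We may then assume that $R=\mu_1=1$, that $L_\Phi\le\kappa$, and in case (ii) that $\Lambda_\Phi\le\varrho$. Put $\Gamma(\xi)=\bPhi(m,\xi)$.

\emph{Step 2: counting.} Suppose that $F_1\subset F$ and $c>0$ satisfy
\begin{equation}\label{exp}
c\|\xi_1-\xi_2\|\le\|\Gamma(\xi_1)-\Gamma(\xi_2)\|,\qquad\xi_1,\xi_2\in F_1.
\end{equation}
For $\xi_0\in F_1$ and $t>0$, apply (G1) and then Lemma \ref{L2}(i) with $w=\xi-\xi_0$. We obtain
\[
\EE\max_{\xi\in F_1}\Big\{\langle g,\xi\rangle-\frac t2\|\xi-\xi_0\|^2\Big\}\le\EE\max_{\xi\in F_1}\Big\{\frac1c\langle g,\Gamma(\xi)\rangle-\frac t2\|\xi-\xi_0\|^2\Big\}\le\frac{n\kappa^2}{2c^2t}.
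\]
Lemma \ref{LA} in the Appendix now gives
\begin{equation}\label{count}
(1-\eps)\log|F_1|\le\log2+\frac{n\kappa^2}{c^2}\log\frac{18}{r\sqrt\eps}.
\end{equation}
In case (i), \eqref{pair} is \eqref{exp} with $F_1=F$ and $c=1$. As $r$ is arbitrary, $\dimA\cS_T\le n\kappa^2/(1-\eps)$. Letting $\eps\to0$ proves (i).

\emph{Step 3: a large subset satisfies \eqref{exp}.} Consider case (ii) with $\kappa\ge2$. Constants $C$ now depend only on $n,\varrho,r,\eps$. Put $\eta=\eps r/(2\varrho+15)$ and $K=\kappa/\eta$. For $\xi\in F$ and $x\in\R^n$ define
\[
\phi_\xi(\omega',\omega,x)=\Phi\big(\omega',\omega,m(\omega)+x,\xi(\omega')\big)-\Phi\big(\omega',\omega,m(\omega),\xi(\omega')\big).
\]
This function is $\varrho$-Lipschitz in $x$ and vanishes at $x=0$. Also
\begin{equation}\label{phi}
|\phi_{\xi_1}-\phi_{\xi_2}|\le2\kappa|\xi_1(\omega')-\xi_2(\omega')|.
\end{equation}

Let $\mathcal G$ be an $\eta$-net of $\{|x|\le K\}$ with at most $(3K/\eta)^n$ points. Draw $\omega_1',\dots,\omega_N'$ independently from $P$. Let $\Omega_\xi$ be the set of $\omega$ for which
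\[
\Big|\frac1N\sum_{i=1}^N\phi_\xi(\omega_i',\omega,x)-E'[\phi_\xi(\cdot,\omega,x)]\Big|>\eta|x|\quad\text{for some }x\in\mathcal G.
\]
Hoeffding's inequality, applied to each coordinate, gives
\[
\EE P(\Omega_\xi)\le2n(3K/\eta)^n\exp\big(-N\eta^2/(2n\varrho^2)\big).
\]
We choose $N\le C\log\kappa$ so that this is at most $K^{-2}/4$. By Markov's inequality, each $\xi\in F$ then satisfies both
\[
P(\Omega_\xi)\le K^{-2}\qquad\text{and}\qquad\sum_{i=1}^N|(\xi-m)(\omega_i')|^2\le4N
\]
with probability at least $1/2$. Fix a sample for which this holds for at least half of $F$. The ball of radius $2\sqrt N$ in $\R^{nN}$ is covered by $(5K)^{nN}$ balls of radius $\sqrt N/K$. So this half contains a set $F_1$ such that
\begin{equation}\label{F1}
\log|F|\le\log|F_1|+C\log^2\kappa,\qquad\frac1N\sum_{i=1}^N|(\xi_1-\xi_2)(\omega_i')|\le\frac2K\quad(\xi_1,\xi_2\in F_1).
\end{equation}

Let $\xi_1,\xi_2\in F_1$. We have $\bPhi(\xi_1,\xi_1)-\bPhi(\xi_1,\xi_2)=\Gamma(\xi_1)-\Gamma(\xi_2)+\mathcal E$, where
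\[
\mathcal E(\omega)=E'\big[(\phi_{\xi_1}-\phi_{\xi_2})(\cdot,\omega,\xi_1(\omega)-m(\omega))\big].
\]
By \eqref{phi}, $|\mathcal E|\le4\kappa$. The event $\Omega_{\xi_1}\cup\Omega_{\xi_2}\cup\{|\xi_1-m|>K\}$ has probability at most $3K^{-2}$, so it contributes at most $4\sqrt3\,\eta\le7\eta$ to $\|\mathcal E\|$. Off this event, replace $\xi_1-m$ by the nearest point of $\mathcal G$, and then replace $E'$ by the sample mean. Using \eqref{phi} and \eqref{F1}, we get
\[
|\mathcal E|\le2\varrho\eta+2\eta\big(|\xi_1-m|+\eta\big)+4\eta.
\]
Altogether $\|\mathcal E\|\le(2\varrho+15)\eta=\eps r\le\eps\|\xi_1-\xi_2\|$. By \eqref{pair}, $F_1$ satisfies \eqref{exp} with $c=1-\eps$.

\emph{Step 4: conclusion.} Now \eqref{count} and \eqref{F1} bound $|F|$, uniformly in $m$ and $R$. The balls of radius $rR$ around a maximal $rR$-separated subset form a cover. Hence \eqref{cover} gives
\[
\dimA\cS\le\frac{C\log^2\kappa+(1-\eps)^{-3}n\kappa^2\log\big(18/(r\sqrt\eps)\big)}{\log(1/r)}.
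\]
Divide by $n\kappa^2$. Letting $\kappa\to\infty$, then $r\to0$, and then $\eps\to0$ proves (ii).
\end{proof}

\section{Optimality of the bounds}

We first construct a bounded kernel for which the eigenvalue $1$ has almost the largest multiplicity that the Hilbert--Schmidt norm allows.

\begin{lemma}\label{L5}
For every odd prime $q$ there are a finite set $\mathcal I$, a kernel $\cK:\mathcal I\times\mathcal I\to\R$, and a $(q^2-1)$-dimensional space $\mathcal V$ of mean-zero functions on $\mathcal I$, such that
\[
|\cK|\le q+3,\qquad\sum_j\cK(i,j)=0,\qquad\frac1{|\mathcal I|}\sum_j\cK(i,j)\psi(j)=\psi(i)\quad(i\in\mathcal I,\ \psi\in\mathcal V).
\]
\end{lemma}

\begin{proof}
Let $\chi$ be the quadratic character of the field $\mathbb F_q$, with $\chi(0)=0$. Recall that $\sum_t\chi(t)=0$ and $\sum_t\chi(t)\chi(t+r)=q1_{\{r=0\}}-1$. Let $e_0,\dots,e_q$ span the $q+1$ lines through the origin of $\mathbb F_q^2$. For $w:\mathbb F_q^2\to\R$ put
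\[
T_lw(x)=\sum_t\chi(t)w(x+te_l),\qquad P_lw(x)=\frac1q\sum_tw(x+te_l).
\]
The two identities for $\chi$ give $T_lP_l=0$ and $T_l^*T_l=q(I-P_l)$. Two distinct points lie on exactly one line, so $\sum_lP_lw=w$ when $w$ has mean zero. For such $w$ we therefore have $\sum_lT_l^*T_lw=q^2w$, and
\begin{equation}\label{eig}
\sum_{l'\ne l}T_lT_{l'}^*T_{l'}w=T_l\big(q^2-q(I-P_l)\big)w=(q^2-q)T_lw.
\end{equation}
For $l\ne l'$, the $(x,x')$ entry of $T_lT_{l'}^*$ is $\chi(t)\chi(t')$, where $(t,t')$ is the unique solution of $x+te_l=x'+t'e_{l'}$.

Let $\mathcal I=\{0,\dots,q\}\times\mathbb F_q^2$. Let $\cK$ have zero diagonal blocks and off-diagonal blocks $|\mathcal I|\,T_lT_{l'}^*/(q^2-q)$. Then $|\cK|\le q(q+1)/(q-1)\le q+3$. Let $\mathcal V$ consist of the functions $(l,x)\mapsto T_lw(x)$ with $w$ of mean zero. It has dimension $q^2-1$ because $\sum_lT_l^*T_lw=q^2w$. Each $T_l^*$ annihilates constants, so $\cK$ has zero row sums and the functions in $\mathcal V$ have mean zero. The last property is \eqref{eig}.
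\end{proof}

\begin{theorem}\label{T5}
Let $C_0=1$, $n\ge1$, $T>0$ and $0<\eps<1$. The equations below satisfy (H2.1) and (H2.2) with $\beta=\beta_0=\Lambda_A=1$.

{\rm(i)} Let $\varrho>1$. For all large $\kappa$ there is an equation with $L_A=0$, $\Lambda_\Phi\le\varrho\mu_1$, $L_\Phi\le\kappa\mu_1$ and
\[
\dimH\cS\ge(1-\eps)n\kappa^2.
\]
It can be chosen linear, with $a=0$ and a random $\Phi$ as in Theorem \ref{T4}(i). It can also be chosen with smooth deterministic coefficients and a finitely valued initial condition.

{\rm(ii)} For all $L_A$ above a bound depending only on $\eps$, there is a linear equation with random coefficients in which $a=0$, $\Phi=x$, only $f$ involves the copy, and
\[
\dimH\cS\ge(1-\eps)\,\frac n4\Big\lfloor\frac{4T}{3\pi}\Big\rfloor L_A^2.
\]
\end{theorem}

\begin{proof}
We take $n=1$ and exhibit in $\cS$ a ball of an affine subspace of the required dimension. For general $n$, use the same scalar equation in every coordinate. This keeps all constants and multiplies the dimension of the ball by $n$.

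In all examples $b=-y$, $\sigma=-z$ and $h=-k$. The solutions we list are $\mathcal F_0$-measurable and have $z=k=0$ and $y=-\dot x$. For them the dynamics reduce to $\ddot x=E'[f]$. We identify the set $\mathcal I$ of Lemma \ref{L5} with $\{1,\dots,|\mathcal I|\}$. Let $\zeta,\zeta_1,\zeta_2,\dots$ be independent, $\mathcal F_0$-measurable and uniform on $\mathcal I$.

(i) Take $f=x$. Fix $c\ge2$ and put $c_T=c+\coth T$. For $\psi:\mathcal I\to\R$, the process $x(t)=\psi(\zeta)\sinh t/\sinh T$ solves $\ddot x=x$, starts at $0$, and satisfies
\begin{equation}\label{term}
y(T)=cx(T)-c_T\psi(\zeta).
\end{equation}
Let $\Phi=cx-c_T\cK(\zeta(\omega),\zeta(\omega'))\wt x$. By Lemma \ref{L5}, every $\psi\in\mathcal V$ gives a solution. This is the linear example.

For the deterministic example, let $\alpha(t)=\cosh(T-t)+c\sinh(T-t)$ and $a=\alpha(0)\zeta$, and consider
\begin{equation}\label{xpsi}
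x(t)=\alpha(t)\zeta+\psi(\zeta)\frac{\sinh t}{\sinh T}.
\end{equation}
Then $\ddot x=x$, $x(T)=\zeta+\psi(\zeta)$, and \eqref{term} holds again. Choose a smooth $\phi:\R\to[0,1]$ that is supported in $(-\frac12,\frac12)$ and equals $1$ on $[-\frac14,\frac14]$. For $\eta<\frac14$, choose a smooth $\phi_\eta$ that is supported in $(-\eta,\eta)$, has $|\phi_\eta'|\le1$, and is the identity near $0$. Put
\[
\Phi(x,\wt x)=cx-c_T\sum_{i,j\in\mathcal I}\cK(i,j)\,\phi(x-i)\,\phi_\eta(\wt x-j).
\]
The summands have disjoint supports, so $|\partial_{\wt x}\Phi|\le c_T(q+3)$. Since $|\phi_\eta|\le\eta$, we have $|\partial_x\Phi-c|\le1$ for small $\eta$. For every $\psi\in\mathcal V$ near $0$,
\[
E'[\Phi(x(T),x(T)')]=cx(T)-c_TE'[\cK(\zeta,\zeta')\psi(\zeta')]=y(T),
\]
so \eqref{xpsi} is a solution.

In both examples $\dimH\cS\ge q^2-1$, and we may take $\mu_1=c-1$, $\Lambda_\Phi=c+1$ and $L_\Phi=c_T(q+3)$. Fix $c$ so large that $c+1\le\varrho(c-1)$ and $(c-1)^2>(1-\eps)c_T^2$. Let $q$ be the largest prime with $c_T(q+3)\le\kappa(c-1)$. The ratio of consecutive primes tends to $1$, so $q^2-1\ge(1-\eps)\kappa^2$ for large $\kappa$.

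(ii) Let $J=\lfloor4T/(3\pi)\rfloor$. For $1\le j\le J$ put
\[
t_j=\frac{3\pi}4(j-1),\qquad\varphi_j=\arctan\tanh t_j,\qquad t_j^*=t_j+\frac{3\pi}4-\varphi_j.
\]
The intervals $I_j=(t_j,t_j^*]$ are disjoint and lie in $[0,T]$. Let $a_j$ be the $C^1$ solution of
\[
\ddot a_j=(1-2\cdot1_{I_j})a_j,\qquad a_j(0)=0,\qquad\dot a_j(0)=1.
\]
It equals $\sinh t$ up to time $t_j$, and it is a positive multiple of $\sin(t-t_j+\varphi_j)$ on $I_j$. So $\dot a_j=-a_j<0$ at $t_j^*$, and hence on all of $[t_j^*,T]$. Take
\[
f=x-2\sum_{j=1}^J1_{I_j}(t)\,\cK(\zeta_j(\omega),\zeta_j(\omega'))\,\wt x,\qquad x(t)=\sum_{j=1}^Ja_j(t)\psi_j(\zeta_j),\quad\psi_j\in\mathcal V.
\]
Independence and Lemma \ref{L5} give $E'[\cK(\zeta_j,\zeta_j')x(t)']=a_j(t)\psi_j(\zeta_j)$. Thus $\ddot x=E'[f]$, $x(0)=0$ and $y(T)=x(T)$. The summands of $x(T)$ are orthogonal, so these solutions form a space of dimension $J(q^2-1)$. The function $f$ is $2(q+3)$-Lipschitz in $\wt x$. It remains to take the largest prime $q$ with $2(q+3)\le L_A$.
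\end{proof}

\begin{remark}
Theorems \ref{T4}(ii) and \ref{T5}(i) prove \eqref{law}, for both the Hausdorff and the Assouad dimension. The linear example shows that the constant $1$ in Theorem \ref{T4}(i) is best possible. We do not know whether the logarithmic factor in \eqref{b2} is necessary.
\end{remark}

The next example shows that the upper bounds depend on the pairwise form of \eqref{eq}.

\begin{example}\label{Ex5}
Keep $n=1$, $C_0=1$, $b=-y$, $\sigma=-z$, $h=-k$ and $f=x$. Use a terminal condition $y(T)=\Phi(x(T),P_{x(T)})$, where $P_{x(T)}$ is the law of $x(T)$. For each integer $M\ge2$ we construct an initial value and a deterministic $\Phi$ with
\begin{equation}\label{W1}
1\le\partial_x\Phi\le3,\qquad|\Phi(x,\nu)-\Phi(x,\bar\nu)|\le3(2+\coth T)\,W_1(\nu,\bar\nu),
\end{equation}
for which $\dimH\cS\ge\log M/\log6$. Here $W_1$ is the Wasserstein distance of order $1$, so \eqref{W1} also holds with $W_2$.

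Identify $\mathcal I=\{1,\dots,2^M\}$ with $\{-1,1\}^M$, and let $r_1,\dots,r_M$ be the coordinate functions. Let $\zeta$ be $\mathcal F_0$-measurable and uniform on $\mathcal I$. For $0<\eta<\frac18$ put
\[
\mathcal C=\Big\{\eta\sum_{j\ge0}6^{-j}r_{i_j}:\ i_0,i_1,\ldots\in\{1,\dots,M\}\Big\}.
\]
We have $E|r_i(\zeta)-r_{i'}(\zeta)|=1$ for $i\ne i'$. So if the sequences defining $\psi,\bar\psi\in\mathcal C$ first differ at index $j$, then
\[
\max|\psi-\bar\psi|\le\tfrac{12}5\eta6^{-j},\qquad E|\psi(\zeta)-\bar\psi(\zeta)|\ge\tfrac45\eta6^{-j}.
\]
Thus $\mathcal C$ is bi-Lipschitz equivalent to the sequence space with the metric $6^{-j}$, and $\dimH\mathcal C=\log M/\log6$.

Let $\nu_\psi$ be the law of $\zeta+\psi(\zeta)$. The maps $i\mapsto i+\psi(i)$ are increasing, so $W_1(\nu_\psi,\nu_{\bar\psi})=E|\psi(\zeta)-\bar\psi(\zeta)|$. Hence $\nu_\psi\mapsto\psi(i)$ is $3$-Lipschitz for each $i$. By McShane's extension theorem and truncation, it extends to a $3$-Lipschitz function $\Psi_i$ on all laws with a first moment, with $|\Psi_i|\le2\eta$. With $\phi$ as above, set
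\[
\Phi(x,\nu)=2x-(2+\coth T)\sum_{i\in\mathcal I}\phi(x-i)\Psi_i(\nu).
\]
For small $\eta$ this satisfies \eqref{W1}. Take $c=2$ and $a=\alpha(0)\zeta$. By \eqref{term}, formula \eqref{xpsi} gives a solution for every $\psi\in\mathcal C$. The solution is an injective affine function of $\psi$, so $\dimH\cS\ge\dimH\mathcal C$.
\end{example}

\section{Application to mean field games}

Let $C_0=1$, $\sigma_0\in\R^{n\times d}$ and $h_0\in L^2(\lambda;\R^n)$. Given a flow of laws $(\nu_t)$, a player chooses a square-integrable progressive control $w$ for
\[
dx(t)=w(t)dt+\sigma_0dB_t+\int_Eh_0(e)\wt\mu(dt,de),\qquad x(0)=a,
\]
so as to minimize
\[
E\Big[\int_0^T\Big(\frac12|w(t)|^2+\int F(x(t),\wt x)\nu_t(d\wt x)\Big)dt+\int G(x(T),\wt x)\nu_T(d\wt x)\Big].
\]
A control is an equilibrium if it is optimal when $\nu_t$ is the law of its own state $x(t)$. Assume that $F$ and $G$ are continuous, of quadratic growth and uniformly strongly convex in $x$, and that $\nabla_xF$ and $\nabla_xG$ are Lipschitz in both variables.

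The cost is convex in $w$. Its gradient is $w+y$, where $y$ is the adjoint process. So the equilibria are exactly the controls $w=-y$ given by the solutions of \eqref{eq} with
\[
b=-y,\qquad\sigma=\sigma_0,\qquad h=h_0,\qquad f=\nabla_xF,\qquad\Phi=\nabla_xG.
\]
These coefficients satisfy (H2.1) and (H2.2) with $\ell=\beta_0=0$. The set of equilibria is a Lipschitz image of $\cS$. Its Hausdorff dimension therefore obeys \eqref{b1} at every interaction strength. If $F$ does not depend on $\wt x$, it also obeys the bounds of Theorem \ref{T4}.

Conversely, take $\sigma_0=0$, $h_0=0$, $F=\frac12|x|^2$ and $G(x,\wt x)=\sum_{i=1}^n\int_0^{x_i}\Phi(r,\wt x_i)dr$, with $\Phi$ and $a$ from the deterministic example in Theorem \ref{T5}(i). The solutions \eqref{xpsi} have $z=k=0$, so they are equilibria of this game. They form a ball of dimension at least $(1-\eps)n\kappa^2$, and their terminal laws are pairwise distinct. Hence \eqref{law} also holds within this class of games.

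\section{Appendix}

The proof of the next lemma adapts the area identity of Zadik \cite[Proposition 2.3]{Z}. We apply it to the tail of the error curve and keep track of the constant in front of the logarithm.

\begin{lemma}\label{LA}
Let $0<r\le R$ and $\delta>0$. Let $F$ be a nonempty finite subset of a Euclidean space whose pairwise distances lie in $[r,R]$. Suppose that
\[
\EE\max_{x\in F}\Big\{\langle g,x\rangle-\frac t2|x-x_0|^2\Big\}\le\frac\delta{2t}\qquad\text{for all }x_0\in F,\ t>0.
\]
Then, for every $\eps\in(0,1)$,
\[
(1-\eps)\log|F|\le\log2+\delta\log\frac{9R}{r\sqrt\eps}.
\]
\end{lemma}

\begin{proof}
Let $X$ be uniform on $F$ and independent of $g$, and let $Y_t=tX+g$. Let $\wh X_t$ be a point of $F$ nearest to $Y_t/t$, and put $\mathsf e(t)=\EE|\wh X_t-X|^2\le R^2$. The maximum
\[
\max_{x\in F}\Big\{\langle g,x-X\rangle-\frac t2|x-X|^2\Big\}
\]
is attained at $\wh X_t$. As a function of $t$ it is piecewise linear with slope $-\frac12|\wh X_t-X|^2$, and it vanishes for large $t$. Integrating the slope and taking expectations, we obtain from the hypothesis that
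\begin{equation}\label{tail}
\int_\tau^\infty\mathsf e(t)dt\le\frac\delta\tau,\qquad\tau>0.
\end{equation}

Let $I(t)$ be the mutual information of $X$ and $Y_t$, so that $I(0)=0$. The formula of Guo, Shamai and Verd\'u \cite{GSV} states that $I'(t)=t\,\EE|X-\EE[X|Y_t]|^2$. The conditional mean minimizes the squared error, so $0\le I'(t)\le t\,\mathsf e(t)$. Put $t_0=\sqrt\delta/R$ and $t_1=2\sqrt{\delta/\eps}/r\ge t_0$. Writing $t=t_0+\int_{t_0}^td\tau$ on $[t_0,t_1]$ and using \eqref{tail}, we get
\[
I(t_1)\le\frac{R^2t_0^2}2+t_0\int_{t_0}^\infty\mathsf e(t)dt+\int_{t_0}^{t_1}\!\!\int_\tau^\infty\mathsf e(t)\,dt\,d\tau\le\frac32\delta+\delta\log\frac{t_1}{t_0}\le\delta\log\frac{9R}{r\sqrt\eps}.
\]

By \eqref{tail} with $\tau=t_1/2$, some $t\in[t_1/2,t_1]$ has $\mathsf e(t)\le4\delta/t_1^2=\eps r^2$. For this $t$, the event $\wh X_t\ne X$ has probability at most $\eps$. Fano's inequality gives $I(t_1)\ge I(t)\ge(1-\eps)\log|F|-\log2$, which completes the proof.
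\end{proof}

\end{document}
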